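\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{question*}{Question}
\newtheorem*{sseh}{Small-Set Expansion Hypothesis (SSEH)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\floatstyle{ruled}
\newfloat{fragment}{H}{lop}
\floatname{fragment}{Algorithm}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opZ}{\mathsf{Z}}

\title{Fitting Topic Models --- How Many Extra Topics Does It Take?}
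\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Ge and Moitra showed that a separable topic model can be learned in polynomial time from documents that follow the model. They also showed that on arbitrary documents the exact maximum likelihood estimate is NP-hard to compute. This leaves room for a compromise: compete with the best model on $r$ topics, but use $k>r$ topics and accept a somewhat larger perplexity.

We determine what this compromise can achieve. Under the Small-Set Expansion Hypothesis, the best perplexity ratio attainable in polynomial time, for fixed $r$ and $k$, is $\Theta(1+r/\log^2 k)$. Thus $\exp(\Theta(\sqrt r))$ topics are necessary and sufficient to come within any given constant factor greater than one. The lower bound holds even if the competing topic matrix is separable and the algorithm may choose any distribution on topic weights. The matching algorithm is unconditional, and reaches ratio $1+\epsilon$ with $\exp(O(\sqrt r/\epsilon))$ topics.

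These bounds hold for Probabilistic Latent Semantic Analysis, and for the uniform Dirichlet model of Arora, Ge and Moitra when documents are long. For the latter model we also find the best ratio at every document length $N$: it is $\Theta(1+\min(r,N)/\log^2\min(k,N))$.
\end{abstract}

\section{Introduction}

A topic model describes each document as a mixture of a few distributions on words, called \emph{topics} \cite{Hof,LDA}. Arora, Ge and Moitra \cite{AGM} gave a polynomial time algorithm that recovers the topics under two main assumptions. The topic matrix must be \emph{separable}, meaning that every topic has an anchor word which no other topic uses. And the documents must really be drawn from the model. Later work has made such algorithms faster and more accurate \cite{AGH,BBW,KW}, while keeping the second assumption.

Real text is not drawn from a topic model. A more useful guarantee would say that, whatever the corpus, the output explains it about as well as the best model with $r$ topics. Section~6 of \cite{AGM} shows that finding this best model exactly is NP-hard, even for two separable topics. But the gap in that reduction is only a constant in the log-likelihood of the whole corpus, so it vanishes when measured per word. Also, the algorithm there must use exactly as many topics as its competitor. A user who is unhappy with a fit can simply ask for more.

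\begin{question*}
How many topics does a polynomial time algorithm need in order to fit an arbitrary corpus nearly as well as the best model with $r$ topics?
\end{question*}

One might hope that $O(r)$ or $\poly(r)$ topics suffice. We show that, under a standard hypothesis on graph expansion, the answer is $\exp(\Theta(\sqrt r))$.

Here is the reason for the square root. Suppose that the $r$ topics use disjoint sets of words and that every document mixes $1/\rho^2$ of them. Knowing the topics then lowers the perplexity by a factor of $r\rho^2$, and the correlation between a document and one of its words is about $\rho$. We show that such a corpus can be hard to tell apart from one in which documents and words behave like $\rho$-correlated Gaussian vectors. In the Gaussian corpus, $k$ topics lower the perplexity by a factor of at most $k^\rho$. Taking $\rho\approx1/\log k$ leaves a gap of $r/\log^2k$. Our algorithm shows that no other kind of corpus is substantially harder.

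\subsection{Our Results}\label{sec:results}

A \emph{corpus} is a list of $m$ documents, each a sequence of $N$ words from a dictionary $[n]$. We assume that every word occurs. A \emph{topic matrix} with $j$ topics is an $n\times j$ matrix $A$ whose columns are probability vectors. It is \emph{separable} if for each column there is a row whose only nonzero entry lies in that column. We write $\Delta_j$ for the set of probability vectors on $[j]$.

\begin{definition}[Perplexity]
For a document $d=(w_1,\dots,w_N)$ let
\[
P_A(d)=\E_{\theta}\prod_{t=1}^N(A\theta)_{w_t},\qquad
P^*_A(d)=\max_{\theta\in\Delta_j}\prod_{t=1}^N(A\theta)_{w_t},
\]
where the expectation is over the uniform Dirichlet distribution on $\Delta_j$. The \emph{perplexity} of $A$ is $(\prod_dP_A(d))^{-1/(mN)}$, and its \emph{free perplexity} is $(\prod_dP^*_A(d))^{-1/(mN)}$.
\end{definition}

Minimizing perplexity is the problem called TM-MLE in \cite{AGM}. Minimizing free perplexity is Probabilistic Latent Semantic Analysis (PLSA) \cite{Hof}. It is also nonnegative matrix factorization in Kullback--Leibler divergence \cite{LS}, where a factor $c$ in perplexity becomes an additive error $\ln c$ on a matrix of total mass one. No choice of prior on $\theta$, however correlated, can bring the perplexity of $A$ below its free perplexity.

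\begin{definition}[$(k,c)$-Approximation]
In either problem, with target $r$, a \emph{$(k,c)$-approximation} is a topic matrix with at most $k$ topics whose objective value is at most $c$ times the best value over matrices with $r$ topics.
\end{definition}

Our lower bounds use the following hypothesis of Raghavendra and Steurer \cite{RS}. In a regular graph, let $\Phi(S)$ be the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

\begin{sseh}
For every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish regular graphs $G=(V,E)$ of the following two kinds.

\noindent\textsc{Yes:} some set $S$ of size $\delta|V|$ has $\Phi(S)\le\eta$.

\noindent\textsc{No:} every set $S$ of size $\delta|V|$ has $\Phi(S)\ge1-\eta$.
\end{sseh}

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all fixed $r,k\ge2$.
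\begin{enumerate}
\item[(i)] Assume SSEH, and let $k\ge8$ and
\[
0<c<\frac4{e^3}\cdot\frac r{\ln^2k}.
\]
For every sufficiently large constant $N$, it is NP-hard to find a $(k,c)$-approximation for TM-MLE or for PLSA. In fact, given a corpus and a number $x$, it is NP-hard to tell whether some separable matrix with $r$ topics has perplexity at most $x$, or every matrix with at most $k$ topics has free perplexity more than $cx$.
\item[(ii)] A randomized polynomial time algorithm finds a $(k,c)$-approximation for PLSA with
\[
c=\Big(1+\frac{C\sqrt r}{\ln k}\Big)^2 .
\]
It does the same for TM-MLE when $N$ is large enough in terms of $k$.
\end{enumerate}
\end{theorem}

So $\exp(O(\sqrt r/\epsilon))$ topics give ratio $1+\epsilon$, while $\exp(o(\sqrt r))$ topics give no constant ratio. A single topic equal to the word frequencies has ratio $r$, and with $r^{100}$ topics this guarantee improves only by a factor $\Theta(\log^2r)$. The algorithm takes time $(mN)^{\poly(r,k)}$. It shows that the lower bound is tight, and is not meant to be practical.

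With a Dirichlet prior, short documents limit both the algorithm and its competitor. We can say by how much.

\begin{theorem}\label{thm:dirichlet}
There are absolute constants $c_0,C_0>0$ with the following property. Fix $r,k,N\ge2$ and let
\[
\tau=\frac{\min(r,N)}{\ln^2\min(k,N)}.
\]
For TM-MLE on documents of length $N$, a $(k,C_0(1+\tau))$-approximation can be found in randomized polynomial time. Under SSEH, finding a $(k,c_0\tau)$-approximation is NP-hard.
\end{theorem}

Finally, suppose that the output must have exactly $r$ topics, as in \cite{AGM}. For short documents we then get the exact constant, and a trivial algorithm attains it.

\begin{theorem}\label{thm:short}
Fix $N\ge2$. Making all $r$ topics equal to the word frequencies approximates TM-MLE within a factor $(N!)^{1/N}$. Under SSEH, for every $c<(N!)^{1/N}$ and all large enough $r$, it is NP-hard to find a matrix with exactly $r$ topics that is within a factor $c$.
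\end{theorem}

\paragraph{Comparison with earlier work.}
(i) The closest result is the exact hardness theorem of \cite{AGM}. Tosh and Dasgupta \cite{TD} carry hardness of this kind over to MAP estimation and posterior sampling. Sontag and Roy \cite{SR} study inference when the topics are given. Cicalese and Laber \cite{CL} prove inapproximability for a related clustering problem in which the number of clusters is part of the input. To our knowledge, the published literature has no nontrivial bound, upper or lower, on the trade-off between perplexity and extra topics.
(ii) Our reduction takes unordered tuples of vertices from \cite{RS}, and erased coordinates from Raghavendra, Steurer and Tulsiani \cite{RST}. The latter paper also produces instances with Gaussian behavior, but its theorem is stated for correlations near one. We need correlations as small as $1/\sqrt r$, and topics that are unbounded densities rather than sets, so we give a direct analysis.
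(iii) The algorithm begins with the conditioning method of \cite{BRS,RT} and ends with the positive random features of \cite{Performer}. The new step that connects them is a decoupling inequality for the logarithm of an inner product (Lemma~\ref{lem:decouple}). The exponent $\sqrt r$ arises for a similar geometric reason in Lovett's bound for the log-rank problem \cite{Lovett}, particularly in Rothvoss's proof of it \cite{Rothvoss}.

\section{Tools for Comparing Likelihoods}\label{sec:tools}

\subsection{The Gain of a Topic Matrix}

A \emph{token} $(d,w)$ consists of a uniformly random document and the word at a uniformly random position in it. Let $\mu$ be the distribution of $w$. We measure a topic matrix by how much it improves on $\mu$.

\begin{definition}[Gain]
For a topic matrix $A$, let $f_w$ be its row $w$ divided by $\mu_w$, so that $\E_{w\sim\mu}f_{wi}=1$ for each topic $i$. Define
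\[
\gain(A)=\frac1N\E_d\ln\frac{P_A(d)}{\prod_t\mu_{w_t}},\qquad
\gain^*(A)=\max_{\theta_1,\dots,\theta_m}\ \E_{(d,w)}\ln\ip{\theta_d}{f_w},
\]
where each $\theta_d$ is a probability vector. Let $\OPT_r$ and $\OPT_r^*$ be the maxima of these quantities over matrices with $r$ topics.
\end{definition}

The perplexity of $A$ is that of $\mu$ times $e^{-\gain(A)}$, and the free perplexity is related to $\gain^*$ in the same way. So a ratio $c$ is a loss of $\ln c$ in gain. Put $\Lambda(j,N)=\frac1N\ln\binom{N+j-1}N$. This quantity increases with $j$, is at most $\ln(e(1+j/N))$, and tends to $0$ as $N\to\infty$. The first inequality below is familiar from universal portfolios \cite{CO}.

\begin{lemma}\label{lem:sandwich}
If $A$ has $j$ topics then $\gain^*(A)-\Lambda(j,N)\le\gain(A)\le\gain^*(A)\le\ln j$.
\end{lemma}

\begin{proof}
For $z\in[j]^N$ let $n_i$ be the number of occurrences of $i$ in $z$. The Dirichlet integral gives
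\begin{equation}\label{eq:polya}
P_A(d)=\sum_{z}p_j(z)\prod_tA_{w_tz_t},\qquad p_j(z)=\frac{\prod_in_i!}{j(j+1)\cdots(j+N-1)}.
\end{equation}
For every $\theta\in\Delta_j$ the multinomial probability $\frac{N!}{\prod_in_i!}\prod_t\theta_{z_t}$ is at most one. Hence $p_j(z)\ge\binom{N+j-1}N^{-1}\prod_t\theta_{z_t}$, which gives the first inequality. The second holds because $P_A\le P_A^*$. For the third, $\E\ln\ip{\theta_d}{f_w}\le\ln\E\|f_w\|_1=\ln j$.
\end{proof}

\subsection{A Decoupling Inequality}

A convex relaxation will give us a joint distribution for the weights $\theta$ of a document and the row $f$ of a word. We would like to replace both by their means. The next lemma bounds the resulting loss by covariances of vectors whose Euclidean lengths are only $\sqrt{\|\theta\|_1}$ and $\sqrt{\|f\|_1}$. Since $\|f\|_1$ is $r$ on average, this is where the algorithm gets its $\sqrt r$.

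Throughout, $\E_s$ is the expectation over a real number $s$ with probability density $(1+4s^2)^{-3/2}$.

\begin{lemma}[Decoupling Lemma]\label{lem:decouple}
Let $\theta,f$ be jointly distributed vectors in $(0,\infty)^r$ that take finitely many values. For $z=\frac12+\mathrm is$ let
\[
C(s)=\sum_{i=1}^r\big(\E[\theta_i^zf_i^z]-\E[\theta_i^z]\E[f_i^z]\big).
\]
Then
\[
\exp\Big(\frac12\E\ln\ip\theta f\Big)\le\sqrt{\ip{\E\theta}{\E f}}+\frac4\pi\E_s|C(s)|.
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=x$ for $0\le x\le1$ and $\varphi(x)=1+\ln x$ for $x\ge1$. Then $1+\ln x\le\varphi(x)\le x$ for all $x>0$. Also $\varphi$ is concave with $\varphi(0)=0$, so it is subadditive. The continuous integrable function $u\mapsto e^{-u/2}\varphi(e^u)$ has Fourier transform
\[
\int_{-\infty}^\infty\varphi(e^u)e^{-zu}\,du=\frac1{1-z}+\frac1z+\frac1{z^2}=\frac1{z^2(1-z)},
\]
whose absolute value is $8(1+4s^2)^{-3/2}$. By Fourier inversion, $\varphi(x)=\frac1{2\pi}\int\frac{x^z}{z^2(1-z)}\,ds$ for all $x>0$.

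Write $L=\ip{\E\theta}{\E f}$ and $b=\frac4\pi\E_s|C(s)|$. Let $f'$ be a copy of $f$ that is independent of $\theta$. For every $t>0$,
\begin{align*}
1+\E\ln\frac{\ip\theta f}t
&\le\sum_i\E\varphi\Big(\frac{\theta_if_i}t\Big)\\
&=\sum_i\E\varphi\Big(\frac{\theta_if_i'}t\Big)+\frac1{2\pi}\int\frac{t^{-z}C(s)}{z^2(1-z)}\,ds
\ \le\ \frac Lt+\frac b{\sqrt t}.
\end{align*}
Choose $\sqrt t=\sqrt L+b$. Then $L/t\le\sqrt{L/t}$, so the right side is at most $1$. Hence $\E\ln\ip\theta f\le\ln t$.
\end{proof}

\subsection{Hypercontractivity for Erasures}\label{sec:hyper}

Fix $\rho\in(0,1)$ and put
\[
\beta=\rho^2,\qquad p=1+\rho,\qquad q=1+1/\rho .
\]
Then $1/p+1/q=1$ and $(q-1)\beta=p-1$. Let $\Omega$ be a finite set and let $Y$ be uniform on $\Omega^R$. Form $X$ by keeping each coordinate of $Y$ independently with probability $\beta$, and replacing it by a symbol $\bot$ otherwise. The coordinates of $X$ are independent, with a common distribution $\nu$ on $\Omega_\bot=\Omega\cup\{\bot\}$.

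For a function $H$ on $\Omega_\bot^R$ let $\opT H(y)=\E[H(X)\mid Y=y]$. Let $\E_iH$ be the average of $H$ over coordinate $i$ under $\nu$. Norms of functions refer to the distributions of $X$ and $Y$.

For $\rho$-correlated Gaussians, conditional expectation is a contraction from $L^p$ to $L^q$. Erasure has the same property up to an error that does not depend on $|\Omega|$. The proof is the usual induction for hypercontractive inequalities \cite{OD}, with an error term carried along.

\begin{lemma}\label{lem:hyper}
For every $U\ge1$ there is a constant $C_1=C_1(\rho,U)$ such that every $H:\Omega_\bot^R\to[1/U,U]$ satisfies
\[
\|\opT H\|_q\le\|H\|_p+C_1\sum_{i=1}^R\E|H-\E_iH|^3 .
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $\rho$ and $U$. Suppose a random variable $Z\in[1/U,U]$ has mean $\bar z$ and variance $v$, and $\E|Z-\bar z|^3=t$. For $a\in\{p,q\}$, Taylor's theorem gives $\E Z^a=\bar z^a+\frac{a(a-1)}2\bar z^{a-2}v+O(t)$. We have $t=O(1)$ and $v^2\le\E|Z-\bar z|^4=O(t)$, so a second Taylor expansion gives
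\begin{equation}\label{eq:taylor}
\|Z\|_a=\bar z+\frac{(a-1)v}{2\bar z}+O(t).
\end{equation}

Consider a function $h:\Omega_\bot\to[1/U,U]$ of one coordinate. The function $\opT h(y)=\beta h(y)+(1-\beta)h(\bot)$ has the same mean as $h$. By Jensen's inequality its third absolute central moment is at most that of $h$. Its variance is $\beta^2\Var_\Omega h\le\beta\Var_\nu h$. Since $(q-1)\beta=p-1$, equation \eqref{eq:taylor} yields
\begin{equation}\label{eq:onecoord}
\|\opT h\|_q^q\le\|h\|_p^q+O\big(\E|h-\E h|^3\big).
\end{equation}

Now let $H_i(y_{\le i},x_{>i})$ be the result of applying $\opT$ to the first $i$ coordinates of $H$. Let $\Psi_i=\E_{y_{\le i}}\|H_i(y_{\le i},\cdot)\|_p^q$, so that $\Psi_0=\|H\|_p^q$ and $\Psi_R=\|\opT H\|_q^q$. Fix $y_{<i}$ and set $h(x)=\|H_{i-1}(y_{<i},x,\cdot)\|_p$. Then $\|h\|_p=\|H_{i-1}(y_{<i},\cdot)\|_p$, and the triangle inequality gives $\|H_i(y_{\le i},\cdot)\|_p\le\opT h(y_i)$. So by \eqref{eq:onecoord},
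\[
\Psi_i\le\Psi_{i-1}+O\big(\E_{y_{<i}}\E|h-\E h|^3\big).
\]
For independent $x,\tilde x\sim\nu$ we have
\begin{align*}
\E_{y_{<i}}\E|h-\E h|^3&\le\E|h(x)-h(\tilde x)|^3\\
&\le\E\|H_{i-1}(y_{<i},x,\cdot)-H_{i-1}(y_{<i},\tilde x,\cdot)\|_3^3\ \le\ 8\E|H-\E_iH|^3 .
\end{align*}
The second step uses $p\le3$. The third uses that $\opT$ is a contraction on $L^3$, followed by the triangle inequality. Sum over $i$ and take $q$-th roots, noting that $u\mapsto u^{1/q}$ is Lipschitz on $[U^{-q},\infty)$.
\end{proof}

\section{A Hard Corpus: Proof of Theorem~\ref{thm:main}(i)}\label{sec:hard}

All of our lower bounds come from one reduction. Each document has a hidden \emph{context}, which is a long list of colored vertices of the graph. A word of the document is a noisy random sublist, with its order forgotten. If the graph has a small non-expanding set $S$, then $S$ lets each word single out one of its vertices, and the color of that vertex serves as its topic. If there is no such set, no function of a word can single out a vertex, and Lemma~\ref{lem:hyper} applies.

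The entropy of a geometric random variable with success probability $\beta$ is
\[
\mathcal H(\beta)=\ln\frac1\beta+\frac{1-\beta}\beta\ln\frac1{1-\beta}.
\]
It is at most $\ln(e/\beta)$, and it tends to $0$ as $\beta\to1$.

\begin{theorem}\label{thm:gap}
Fix $r,k,N\ge2$, a rational $\rho\in(0,1)$, and $\xi\in(0,1]$. Under SSEH it is NP-hard to distinguish corpora of $N$-word documents of the following two kinds.

\noindent\textsc{Yes:} some separable matrix $A$ with $r$ topics has $\gain^*(A)\ge\ln r-\mathcal H(\rho^2)-\xi$.

\noindent\textsc{No:} every matrix $A$ with $j\le k$ topics satisfies both
\begin{align}
\gain(A)&\le\rho\ln j+2\xi,\label{eq:no1}\\
\gain(A)&\le2\ln\big(1+2(Nj^{\rho-1})^{1/(1+\rho)}\big).\label{eq:no2}
\end{align}
\end{theorem}

\subsection{The Construction}

We keep the notation $\beta,p,q,\nu$ of Section~\ref{sec:hyper}. The construction uses positive integers $Q,\Pi$ and a rational $\epsilon\in(0,1)$, which are chosen in Lemma~\ref{lem:yes}. The parameter $\eta$ of SSEH is chosen after all other constants, and it determines $\delta$. None of the constants chosen before $\eta$ depends on $\delta$.

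Let $G=(V,E)$ be an instance. We may assume that $\delta|V|$ is an integer and is at least $2$. A \emph{point} is an element of $\Omega=V\times[\Pi]\times[r]$. Its three components are its \emph{vertex}, \emph{priority} and \emph{color}. Put $R=\lceil Q/\delta\rceil$, so that $Q\le R\delta\le2Q$. A context is a uniformly random $Y\in\Omega^R$.

\begin{fragment}
\caption{{\sc Sample a Word}, \textbf{Input:} a context $Y$, \textbf{Output:} a word $W$}\label{alg:word}
\begin{enumerate}\itemsep0pt\small
\item Independently for each $i\in[R]$:
\begin{enumerate}\itemsep0pt
\item \emph{Erase.} Let $X_i=Y_i$ with probability $\beta$, and $X_i=\bot$ otherwise.
\item \emph{Move.} Obtain $X_i'$ from $X_i$ by replacing its vertex with a random neighbor. If $X_i=\bot$ then $X_i'=\bot$.
\item \emph{Resample.} With probability $\epsilon$ draw $X_i''$ afresh from $\nu$. Otherwise let $X_i''=X_i'$.
\end{enumerate}
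\item Output the multiset $W=\{X_1'',\dots,X_R''\}$.
\end{enumerate}
\end{fragment}

The dictionary consists of all multisets of $R$ elements of $\Omega_\bot$. A random document is generated by drawing $Y$ and running Algorithm~\ref{alg:word} independently $N$ times. All of these choices can be made from one uniformly random seed in a set of polynomial size. The corpus has one document for each seed. In particular, $\mu$ is the distribution of $W$. Since $G$ is regular, each of $X,X',X''$ has distribution $\nu^R$.

\subsection{Topics from a Non-Expanding Set}

\begin{lemma}\label{lem:yes}
There are $Q,\Pi,\epsilon$, depending only on $r,\rho,\xi$, such that for all small enough $\eta$, a \textsc{Yes} graph gives a \textsc{Yes} corpus.
\end{lemma}

\begin{proof}
Let $S$ be the non-expanding set, and call a point \emph{special} if its vertex is in $S$. We select a special point as in min-wise hashing \cite{Broder}. For a word $w$, pick a random point among its special points of smallest priority, and let $\pi_w\in\Delta_r$ be the distribution of its color. If $w$ has no special point, let $\pi_w$ be uniform.

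By symmetry of the colors, $\E_\mu\pi_{wi}=1/r$. So $A_{wi}=r\mu_w\pi_{wi}$ defines a topic matrix, with $f_w=r\pi_w$. It is separable, because a word whose only special point has color $i$ is an anchor for topic $i$.

List the special coordinates of a context $Y$ by increasing priority, breaking ties by position. Let $c_1,c_2,\dots$ be their colors. Choose $\alpha\in(0,1)$ with $\ln(1-\alpha)\ge-\xi/2$, and choose a vector $\theta(Y)\in\Delta_r$ with
\[
\theta(Y)_i\ge\frac\alpha r+(1-\alpha)\sum_{l:\,c_l=i}\beta(1-\beta)^{l-1}\qquad\text{for all }i.
\]
This is possible because the right sides sum to at most one. Let $\Gamma$ be the position in the list of the first coordinate that is not erased. If all are erased, continue with fresh coins of bias $\beta$. Then $\Gamma$ is geometric with success probability $\beta$.

Consider four bad events.
\begin{itemize}\itemsep0pt
\item No special coordinate survives erasure. This has probability $(1-\beta\delta)^R\le e^{-\beta Q}$.
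\item Two special coordinates of $Y$ have equal priority. This has probability at most $4Q^2/\Pi$.
\item Some move enters or leaves $S$. This has probability at most $2R\delta\eta\le4Q\eta$.
\item Resampling removes or creates a special point. This has probability at most $2R\delta\epsilon\le4Q\epsilon$.
\end{itemize}
If none of them occurs, then $\pi_W$ is concentrated on $c_\Gamma$, and so $\ip{\theta(Y)}{\pi_W}\ge(1-\alpha)\beta(1-\beta)^{\Gamma-1}$. In all cases $\ip{\theta(Y)}{\pi_W}\ge\alpha/r$. Both lower bounds are less than one, so
\[
\E\ln\ip{\theta(Y)}{f_W}\ge\ln r+\ln(1-\alpha)-\mathcal H(\beta)-\Pr[\text{some bad event}]\cdot\ln(r/\alpha).
\]
Choose $Q$ large, then $\Pi$ large and $\epsilon,\eta$ small, so that the last term is at most $\xi/2$ in absolute value. Giving each document the weights $\theta(Y)$ of its context proves the lemma.
\end{proof}

\subsection{Small Influences from Expansion}

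Let $G(B,B)$ be the probability that both ends of a random edge lie in the set $B$.

\begin{claim}\label{claim:expand}
If $G$ is a \textsc{No} graph then $\delta\le2\eta$. Moreover, for $b\ge1$, every set $B$ of size at most $b\delta|V|$ has $G(B,B)\le16b^2\eta\delta$.
\end{claim}

\begin{proof}
Every set $S$ of size at most $\delta|V|$ has $G(S,S)\le\eta\delta$, since it is contained in a set of size exactly $\delta|V|$. A random set of size $\delta|V|$ contains a given edge with probability at least $\delta^2/2$. This gives the first statement. For the second, split $B$ into at most $4b$ pieces of size at most $\lfloor\delta|V|/2\rfloor$. This can be done because $\lfloor\delta|V|/2\rfloor\ge\delta|V|/3$. Then apply the bound $\eta\delta$ to the union of each pair of pieces.
\end{proof}

We view a function of words as a symmetric function $F$ on $\Omega_\bot^R$. Define
\[
\opZ F(x')=\E[F(X'')\mid X'=x'],\qquad\opG F(x)=\E[F(X')\mid X=x].
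\]
Then $\E[F(W)\mid Y]=\opT\opG\opZ F(Y)$. The operators $\opG$ and $\opZ$ preserve $\nu^R$, so they are contractions on $L^a$ for all $a\ge1$.

\begin{lemma}\label{lem:influence}
Let $\zeta>0$, and let $\eta$ be small enough in terms of $\zeta,\rho,r,Q,\Pi,\epsilon$. If $G$ is a \textsc{No} graph and $F:\Omega_\bot^R\to[0,1]$ is symmetric, then $H=\opG\opZ F$ satisfies $\sum_i\E|H-\E_iH|^3\le\zeta$.
\end{lemma}

\begin{proof}
All $R$ terms are equal, so consider $i=1$. Fix $x'_2,\dots,x'_R$. Let $\phi(x)$ be $\opZ F(x,x_2',\dots,x_R')$ minus its mean over $x\sim\nu$. Let $\psi$ be the result of applying $\opG$ to this function of one coordinate. Both functions are bounded by $1$ in absolute value. For fixed $x_2,\dots,x_R$, the function $H-\E_1H$ is an average of such functions $\psi$. By Jensen's inequality it is therefore enough to show $R\E_\nu|\psi|^3\le\zeta$.

We first show that
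\begin{equation}\label{eq:l2}
\E_\nu\psi^2\le\E_\nu\phi^2\le\frac1{\epsilon R}.
\end{equation}
Condition on the set $I\subseteq\{2,\dots,R\}$ of resampled coordinates. With the coordinates outside $I\cup\{1\}$ held fixed, $F$ is a symmetric function of $|I|+1$ independent samples from $\nu$. Let $\phi_I(x)$ be its conditional mean given that the first sample is $x$, minus its mean. The functions $\phi_I(x_l)$, for $l\in I\cup\{1\}$, are projections of $F$ onto mutually orthogonal subspaces. Hence $\E\phi_I^2\le1/(|I|+1)$. Now $\phi=(1-\epsilon)\E_I\phi_I$, and $\E\frac1{|I|+1}=\frac{1-(1-\epsilon)^R}{\epsilon R}$. This proves \eqref{eq:l2}.

Put $\kappa=\epsilon\zeta/4$. By \eqref{eq:l2},
\[
R\E_\nu|\psi|^3\le\zeta/2+R\cdot\nu(|\psi|>2\kappa).
\]
We have $R\ge1/\delta\ge1/(2\eta)$, so \eqref{eq:l2} also gives $\psi(\bot)^2\le2\eta/((1-\beta)\epsilon)$. For small $\eta$ this means $|\psi(\bot)|\le2\kappa$.

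Let $B$ be the set of vertices of points at which $|\phi|$ or $|\psi|$ exceeds $\kappa$. Each point has $\nu$-mass $\beta/(|V|\Pi r)$. So \eqref{eq:l2} implies $|B|\le b\delta|V|$, where $b=1+2\Pi r/(\beta\kappa^2\epsilon)$. Suppose $|\psi|>2\kappa$ at a point with vertex $v$. Then $v\in B$, and a random neighbor of $v$ lies in $B$ with probability more than $\kappa$. By Claim~\ref{claim:expand},
\[
R\cdot\nu(|\psi|>2\kappa)\le R\cdot G(B,B)/\kappa\le32Qb^2\eta/\kappa .
\]
This is at most $\zeta/2$ when $\eta$ is small.
\end{proof}

\subsection{Bounding the Likelihood}

\begin{lemma}\label{lem:moment}
Let $\eta$ be small enough and let $G$ be a \textsc{No} graph. For every topic matrix with $j\le k$ topics and every map $\theta:\Omega^R\to\Delta_j$,
\[
\E\ip{\theta(Y)}{f_W}^{1/p}\le(1+\xi)\,j^{\rho/p}.
\]
\end{lemma}

\begin{proof}
Fix a topic $i$. Let $F(w)$ be the point of $[1/U,U]$ nearest to $f_{wi}^{1/p}$, where $U\ge1$ is chosen below. Since $\E_\mu f_{wi}=1$, we have $\|F\|_p\le1+1/U$. We also have $f_{wi}^{1/p}\le F(w)+U^{-\rho}f_{wi}$.

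Let $H=\opG\opZ F$. It takes values in $[1/U,U]$, and $\|H\|_p\le\|F\|_p$. Lemma~\ref{lem:hyper}, together with Lemma~\ref{lem:influence} applied to $F/U$, gives $\|\opT H\|_q\le1+1/U+C_1U^3\zeta$. By H\"older's inequality,
\begin{align*}
\E\big(\theta_i(Y)f_{Wi}\big)^{1/p}&\le(\E\theta_i)^{1/p}\,\|\opT H\|_q+U^{-\rho}\\
&\le(\E\theta_i)^{1/p}+\big(1/U+C_1U^3\zeta+U^{-\rho}\big).
\end{align*}
Choose $U$ and then $\zeta$ so that the last bracket is at most $\xi/k$. The function $u\mapsto u^{1/p}$ is subadditive and concave, so
\[
\E\ip{\theta(Y)}{f_W}^{1/p}\le\sum_{i=1}^j(\E\theta_i)^{1/p}+\xi\le j^{1-1/p}+\xi .
\]
Finally, $1-1/p=\rho/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemma~\ref{lem:yes} handles \textsc{Yes} graphs. Let $G$ be a \textsc{No} graph and let $A$ have $j\le k$ topics. We may assume that $P_A(d)>0$ for every document, since otherwise the gain is $-\infty$.

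Let $(W_1,\dots,W_N)$ be a random document, with context $Y$. Let $\hat\theta_t$ be the posterior mean of $\theta$ given $W_1,\dots,W_{t-1}$, computed in the topic model defined by $A$. By the chain rule,
\[
\gain(A)=\frac1N\sum_{t=1}^N\E\ln\ip{\hat\theta_t}{f_{W_t}}.
\]
Fix $t$ and put $\theta(Y)=\E[\hat\theta_t\mid Y]$. Given $Y$, the vector $\hat\theta_t$ is independent of $W_t$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:chain}
\E\ln\ip{\hat\theta_t}{f_{W_t}}\le\E\ln\ip{\theta(Y)}{f_W}\le p\ln\E\ip{\theta(Y)}{f_W}^{1/p}.
\end{equation}
Since $p\le2$, Lemma~\ref{lem:moment} now implies \eqref{eq:no1}.

For \eqref{eq:no2} we use the prior. Given the topics of the first $t-1$ words, with counts $n_i$, the posterior mean of $\theta_i$ is $(1+n_i)/(j+t-1)\ge1/(j+N)$. This lower bound survives averaging. So $\theta(Y)=(\mathbf 1+N\theta'(Y))/(j+N)$ for some $\theta'(Y)\in\Delta_j$, and
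\[
\ip{\theta(Y)}{f_W}\le\frac{\|f_W\|_1}j+\frac Nj\ip{\theta'(Y)}{f_W}.
\]
The first term has mean one. By subadditivity, Jensen's inequality and Lemma~\ref{lem:moment}, we get $\E\ip{\theta(Y)}{f_W}^{1/p}\le1+2(Nj^{\rho-1})^{1/p}$. Substitute this in \eqref{eq:chain}.
\end{proof}

\subsection{Proving the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Combine Theorem~\ref{thm:gap} with Lemma~\ref{lem:sandwich}. In a \textsc{Yes} corpus, some separable $A$ with $r$ topics has
\[
\gain(A)\ge\ln(r\rho^2/e)-\xi-\Lambda(r,N).
\]
In a \textsc{No} corpus, every $A$ with at most $k$ topics has
\[
\gain^*(A)\le\rho\ln k+2\xi+\Lambda(k,N).
\]
Let $\rho\to2/\ln k$, which is less than one because $k\ge8$. Let $\xi\to0$ and $N\to\infty$. The difference between the two bounds tends to $\ln(4r/(e^3\ln^2k))$, so for suitable constants it exceeds $\ln c$. This proves the statement about distinguishing. Both gains of a given matrix can be evaluated to any constant accuracy in polynomial time, by \eqref{eq:polya} and by concave maximization. So a $(k,c)$-approximation for either problem would tell the two cases apart.
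\end{proof}

\section{Algorithm for Using Extra Topics: Proof of Theorem~\ref{thm:main}(ii)}\label{sec:alg}

We treat the vectors $\theta_d$ and $f_w$ as labels in a constraint satisfaction problem, and solve a semidefinite relaxation. The rounding builds two sets of topics. The first comes from the means of the labels. By the Decoupling Lemma, whatever the means miss shows up as correlation between the labels of a document and of its own words. The second set consists of random topics that amplify this correlation exponentially.

The amplification could also give weight to words that do not occur in the document, which would spoil the normalization. We prevent this by conditioning until a random document and an independent random word have nearly independent labels.

If $k<8$, the single topic $\mu$ is good enough, since it has gain $0$ and $\OPT_r^*\le\ln r$. So assume $k\ge8$, and set
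\[
\ell=\frac{\ln k}{12},\qquad a=\frac{5\sqrt r}\ell,\qquad g=\Big\lceil\frac{2r}k\Big\rceil,\qquad J=\Big\lfloor\frac k2\Big\rfloor-1\ge\frac k4 .
\]
As is customary, we describe the algorithm with real arithmetic and an exact solution of the semidefinite program.

\subsection{The Relaxation}

A \emph{label} is a vector in $\mathbb R^r$ whose entries are positive integer multiples of $1/(r(k+1))$. Let $\mathcal A$ be the set of labels with $\ell_1$ norm at most $1$, and $\mathcal B$ the set with $\ell_1$ norm at most $rk$.

\begin{claim}\label{claim:grid}
There are labels $\theta_d\in\mathcal A$ and $f_w\in\mathcal B$ with $\E_\mu f_{wi}\le1$ for all $i$ and $\E_{(d,w)}\ln\ip{\theta_d}{f_w}\ge\OPT_r^*-3/k$.
\end{claim}

\begin{proof}
Start with an optimal solution, and scale down each $f_w$ of norm more than $rk$ to norm $rk$. This costs $\E_\mu\ln\max(1,\|f_w\|_1/(rk))\le\E_\mu\|f_w\|_1/(rk)=1/k$. Round every entry of every vector up to a positive multiple of $1/(rk)$, and then divide by $1+1/k$. The resulting vectors satisfy the constraints, and the further cost is at most $2/k$.
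\end{proof}

Let $D=\lceil2k^3\ln|\mathcal A|\rceil$. The variables are the documents, with labels in $\mathcal A$, and the words, with labels in $\mathcal B$. The relaxation has a distribution on the labelings of each set of at most $D+1$ variables, and these distributions agree on intersections. For every event $\mathcal E$ that fixes the labels of at most $D-1$ words, we impose two constraints.
\begin{enumerate}\itemsep0pt
\item The matrix with entries $\Pr[u\text{ has label }x,\ v\text{ has label }y,\ \mathcal E]$, indexed by the pairs $(u,x)$ and $(v,y)$, is positive semidefinite.
\item For each $i\in[r]$, we have $\sum_w\mu_w\E[f_{wi}\mathbf 1_{\mathcal E}]\le\Pr[\mathcal E]$.
\end{enumerate}
The objective is to maximize $\E_{(d,w)}\E\ln\ip{\theta_d}{f_w}$. This is a semidefinite program of size $(m+n)^{\poly(r,k)}$. By Claim~\ref{claim:grid}, its value is at least $\OPT_r^*-3/k$.

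Following \cite{BRS,RT}, choose $t$ uniformly from $\{0,\dots,D-1\}$ and draw words $w_1,\dots,w_t$ independently from $\mu$. Sample their labels from the relaxation, and let $\mathcal E$ be the event that they have these labels. On average over $\mathcal E$, conditioning on $\mathcal E$ does not change the objective. Let $I_{dw}$ be the mutual information of $\theta_d$ and $f_w$ after conditioning. For a uniform document $d$ and an \emph{independent} word $w\sim\mu$, the chain rule gives
\begin{equation}\label{eq:info}
\E_{\mathcal E}\E_d\E_{w\sim\mu}I_{dw}=\frac1D\E_{d,w_1,\dots,w_D}I(\theta_d;f_{w_1},\dots,f_{w_D})\le\frac{\ln|\mathcal A|}D\le\frac1{2k^3}.
\end{equation}

\subsection{From Covariances to Topics}

In this subsection $\mathcal E$ is fixed, and all distributions on labels are conditioned on it. Write $\bar\theta_d$ and $\bar f_w$ for the mean labels, and let $\sigma_w=\|\bar f_w\|_1$. By the second constraint, $\E_\mu\bar f_{wi}\le1$ and $\E_\mu\sigma_w\le r$.

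Split $[r]$ into at most $\lceil k/2\rceil$ groups $B$ of size at most $g$, and put
\[
L(d,w)=\sum_B\Big(\sum_{i\in B}\bar\theta_{di}\Big)\Big(\sum_{i\in B}\bar f_{wi}\Big).
\]
When $k\ge2r$ the groups are singletons. In every case,
\begin{equation}\label{eq:mean}
L(d,w)\ge\ip{\bar\theta_d}{\bar f_w},\qquad\E_{w\sim\mu}L(d,w)\le g .
\end{equation}

Let $C_{dw}(s)$ be the quantity in Lemma~\ref{lem:decouple} for the pair $(\theta_d,f_w)$.

\begin{claim}\label{claim:vectors}
For each real $s$ and each complex $\omega$ with $|\omega|=1$, we can compute real vectors $x_d,y_w$ of length at most one such that $\ip{x_d}{y_w}=\re(\omega C_{dw}(s))/\sqrt{\sigma_w}$ for all $d$ and $w$.
\end{claim}

\begin{proof}
By the first constraint, there are vectors $e_{u,x}$ whose inner products are the conditional pairwise probabilities. To a real function $h$ of the label of $u$, associate the vector $[h]=\sum_x(h(x)-\E h)e_{u,x}$. The inner product of two such vectors is the covariance of the two functions. With $z=\frac12+\mathrm is$, take the concatenations
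\[
x_d=\big([\re(\omega\theta_{di}^z)],\,-[\im(\omega\theta_{di}^z)]\big)_{i\le r},\qquad
y_w=\sigma_w^{-1/2}\big([\re f_{wi}^z],\,[\im f_{wi}^z]\big)_{i\le r}.
\]
They have the stated inner products. Also $\|x_d\|^2\le\sum_i\E\theta_{di}\le1$ and $\|y_w\|^2\le\sigma_w^{-1}\sum_i\E f_{wi}=1$.
\end{proof}

Draw $s$ with density $(1+4s^2)^{-3/2}$, draw $\omega$ uniformly from the unit circle, and draw a standard Gaussian vector $\gamma$, all independently. A \emph{random feature} is the pair of positive functions
\[
\phi(d)=\exp\big(\sqrt\ell\ip\gamma{x_d}-\ell\|x_d\|^2/2\big),\qquad
\psi(w)=\exp\big(\sqrt\ell\ip\gamma{y_w}-\ell\|y_w\|^2/2\big).
\]
Let $K(d,w)=\E[\phi(d)\psi(w)]$.

\begin{lemma}\label{lem:kernel}
For all $d$ and $w$:
\begin{enumerate}\itemsep0pt
\item[(a)] $\E_s|C_{dw}(s)|\le\frac2\ell\sqrt{\sigma_wK(d,w)}$.
\item[(b)] $\sigma_w(K(d,w)-1)\le e^\ell rk\sqrt{2I_{dw}}$.
\item[(c)] $\E[\phi(d)^2\psi(w)^2]\le\sqrt k$.
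\end{enumerate}
\end{lemma}

\begin{proof}
Integrating over $\gamma$ gives $K(d,w)=\E_{s,\omega}\exp(\ell\ip{x_d}{y_w})$.

(a) For real $u$ we have $\E_\omega e^{u\re\omega}=\E_\omega\cosh(u\re\omega)\ge u^2/4$. So $K(d,w)\ge\ell^2\E_s|C_{dw}(s)|^2/(4\sigma_w)$. Now apply the Cauchy--Schwarz inequality.

(b) For $|u|\le1$ we have $e^{\ell u}-1\le e^\ell|u|$. So the left side is at most $e^\ell\sqrt{\sigma_w}\E_s|C_{dw}(s)|$. The number $C_{dw}(s)$ is the difference between the means of $\sum_i(\theta_{di}f_{wi})^z$ under the joint distribution of the two labels and under the product of the marginals. This sum has absolute value at most $\sum_i\sqrt{\theta_{di}f_{wi}}\le\sqrt{rk}$. By Pinsker's inequality the two distributions are at $\ell_1$ distance at most $\sqrt{2I_{dw}}$. Finally, $\sigma_w\le rk$.

(c) Integrating over $\gamma$ gives $\exp(\ell\|x_d\|^2+\ell\|y_w\|^2+4\ell\ip{x_d}{y_w})\le e^{6\ell}=\sqrt k$.
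\end{proof}

\begin{fragment}
\caption{{\sc Fit with Extra Topics}, \textbf{Output:} a topic matrix with at most $k$ topics}\label{alg:fit}
\begin{enumerate}\itemsep0pt\small
\item Solve the relaxation, sample $\mathcal E$, and condition on it.
\item Draw $J$ independent random features $(\phi_l,\psi_l)$, and let $\hat K(d,w)=\frac1J\sum_l\phi_l(d)\psi_l(w)$.
\item Form the function
\[
M(d,w)=\frac{L(d,w)}{\sqrt g}+\frac a{3r}\,\sigma_w\big(1+\hat K(d,w)\big).
\]
It is given as a sum of at most $\lceil k/2\rceil+1+J=k$ products $u_l(d)v_l(w)$ of positive functions.
\item Output the matrix $A_{wl}=\mu_wv_l(w)/\E_\mu v_l$.
\end{enumerate}
\end{fragment}

\subsection{Proving the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $Z_d=\E_{w\sim\mu}M(d,w)$. If document $d$ is given the topic weights $u_l(d)(\E_\mu v_l)/Z_d$, then it assigns probability $\mu_wM(d,w)/Z_d$ to the word $w$. So $\gain^*(A)$ is at least
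\[
\mathrm{score}=\E_{(d,w)}\ln M(d,w)-\E_d\ln Z_d ,
\]
which the algorithm can compute. We bound the expectation of each term.

For the first term, fix $\mathcal E,d,w$. Let $M_0=L/\sqrt g+a\sigma_wK/(3r)$, which is $M$ with $1+\hat K$ replaced by $K$. By Lemma~\ref{lem:decouple}, equation \eqref{eq:mean} and Lemma~\ref{lem:kernel}(a),
\begin{align*}
\exp\Big(\frac12\E[\ln\ip{\theta_d}{f_w}\mid\mathcal E]\Big)
&\le\sqrt L+\frac8{\pi\ell}\sqrt{\sigma_wK}\\
&\le\sqrt L+a\sqrt{\frac{\sigma_wK}{3r}}\ \le\ \sqrt{(\sqrt g+a)M_0}.
\end{align*}
The second step uses $8/\pi\le5/\sqrt3$, and the third is the Cauchy--Schwarz inequality. Next,
\[
\ln\frac{M_0}M\le\max\Big(0,\ln\frac K{1+\hat K}\Big)\le\max(0,K-\hat K-1)\le\frac{(K-\hat K)^2}4 .
\]
By Lemma~\ref{lem:kernel}(c), the right side has expectation at most $\sqrt k/(4J)\le1/\sqrt k$. Averaging over tokens and over $\mathcal E$, we obtain
\[
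\E\big[\E_{(d,w)}\ln M(d,w)\big]\ge\OPT_r^*-\frac3k-\frac1{\sqrt k}-\ln(\sqrt g+a).
\]

In the second term, the document and the word are independent. By Lemma~\ref{lem:kernel}(b) and \eqref{eq:info}, the mean of $\sigma_w(K-1)$ is then at most $e^\ell rk\cdot k^{-3/2}\le r$. Hence the mean of $\sigma_w(1+\hat K)$ is at most $3r$. With \eqref{eq:mean} this gives $\E[\E_dZ_d]\le\sqrt g+a$, and so $\E[\E_d\ln Z_d]\le\ln(\sqrt g+a)$.

The expected score is therefore at least
\[
v=\OPT_r^*-2\ln(\sqrt g+a)-4/\sqrt k .
\]
Run the algorithm $O(k\ln k)$ times and keep the output of highest score, with the single topic $\mu$ as an additional candidate of score $0$. If $v\le0$, that candidate already reaches $v$. Otherwise we use that the score never exceeds $\ln k$. Markov's inequality, applied to $\ln k-\mathrm{score}$, shows that each run scores at least $v-1/k$ with probability at least $1/(1+k\ln k)$. So with probability at least $2/3$ the ratio for PLSA is at most $(\sqrt g+a)^2e^{5/\sqrt k}$.

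By Lemma~\ref{lem:sandwich}, the same matrix has ratio at most $(\sqrt g+a)^2e^{6/\sqrt k}$ for TM-MLE once $\Lambda(k,N)\le1/\sqrt k$. Since $\ln k\le\sqrt k$, we have $\sqrt g+a\le1+62\sqrt r/\ln k$ and $e^{3/\sqrt k}=1+O(1/\ln k)$. Both ratios are therefore at most $(1+C\sqrt r/\ln k)^2$ for an absolute constant $C$.
\end{proof}

\section{The Dirichlet Model with Short Documents}\label{sec:short}

Under the uniform Dirichlet prior, having more topics than there are words in a document is worth at most a constant factor.

\begin{lemma}\label{lem:merge}
If $r>N$ then $\OPT_r\le\OPT_N+\ln4$.
\end{lemma}

\begin{proof}
Let $A$ have $r$ topics. Split them into $N$ nonempty groups of size at most $2r/N$, and form $A'$ by averaging the topics in each group. For $z\in[r]^N$ let $z'\in[N]^N$ be the corresponding sequence of groups. Merging counts can only increase the product of their factorials, so $p_r(z)\le(2N/r)^Np_N(z')$ in \eqref{eq:polya}. For fixed $z'$, the sum of $\prod_tA_{w_tz_t}$ over all $z$ that map to $z'$ is at most $(2r/N)^N\prod_tA'_{w_tz'_t}$. Hence $P_A(d)\le4^NP_{A'}(d)$ for every $d$.
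\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirichlet}]
Let $r'=\min(r,N)$ and $k'=\min(k,N)$.

For the upper bound, run the PLSA algorithm of Theorem~\ref{thm:main}(ii) with parameters $r'$ and $k'$. Its output $A$ has at most $N$ topics, so $\gain(A)\ge\gain^*(A)-\ln(2e)$. Lemmas~\ref{lem:sandwich} and~\ref{lem:merge} give $\OPT_r\le\OPT^*_{r'}+\ln4$. The ratio is thus at most $8e(1+C\sqrt\tau)^2=O(1+\tau)$.

For the lower bound, apply Theorem~\ref{thm:gap} with $\xi=1$ and $\rho=1/(1+\lceil\ln k'\rceil)$. Then $1/4\le\rho\ln k'\le1$. We have $\ln r-\Lambda(r,N)\ge\ln(r'/(2e))$, so a \textsc{Yes} corpus satisfies
\[
\OPT_r\ge\ln\frac{r'}{2e}-\ln\frac e{\rho^2}-1\ge\ln\frac\tau{32e^3}.
\]
In a \textsc{No} corpus, let $A$ have $j\le k$ topics. If $j\le N$, then $j\le k'$ and \eqref{eq:no1} gives $\gain(A)\le3$. If $j>N$, then $k'=N$ and $Nj^{\rho-1}\le N^\rho\le e$, so \eqref{eq:no2} gives $\gain(A)\le2\ln(1+2e)<4$. We may therefore take $c_0=1/(32e^7)$.
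\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $A$ have $r$ topics, and let $\bar A$ be the average of its columns. Since $p_r(z)\le N!/r^N$, equation \eqref{eq:polya} gives $P_A(d)\le N!\prod_t\bar A_{w_t}$. As $\E_\mu\ln(\bar A_w/\mu_w)\le0$, we get $\OPT_r\le\frac1N\ln N!$. The matrix whose columns all equal $\mu$ has gain $0$, which proves the first statement.

For the second, apply Theorem~\ref{thm:gap} with $k=r$. First choose $\rho$ near one and $\xi$ near zero, so that $\frac1N\ln N!-\mathcal H(\rho^2)-\xi>\ln c$. As $r\to\infty$, the quantity $\ln r-\Lambda(r,N)$ tends to $\frac1N\ln N!$, while the bound \eqref{eq:no2} with $j=r$ tends to $0$. By Lemma~\ref{lem:sandwich}, for large $r$ the values of $\OPT_r$ in the two cases differ by more than $\ln c$.
\end{proof}

\section{Conclusions}

When documents follow a separable model, the algorithm of \cite{AGM} finds its $r$ topics in polynomial time. When a separable model is only a benchmark for an arbitrary corpus, SSEH implies that coming within a constant factor of its perplexity takes $\exp(\Omega(\sqrt r))$ topics. That many topics are also enough, whether or not the benchmark is separable.

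Several questions remain. Can the ratio of Theorem~\ref{thm:main}(ii) be reached in time polynomial in $r$ and $k$ as well as in the corpus? What is the right dependence on $\epsilon$ in $\exp(O(\sqrt r/\epsilon))$? Theorem~\ref{thm:dirichlet} shows that the uniform prior needs exponentially long documents to benefit from so many topics. Do documents of length $O(r)$ suffice if the algorithm may design its own prior? Finally, it would be good to prove the lower bounds assuming only $\mathrm P\ne\mathrm{NP}$.

\end{document}
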